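\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\def\bN{\mathbb{N}}
\def\bZ{\mathbb{Z}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\cV{\mathcal{V}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cQ{\mathcal{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A converse to the 20-60-20 Rule]{A converse to the 20-60-20 Rule with applications to Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The 20-60-20 Rule says that a normal variable has the same conditional variance in its two tails as in its centre. We determine to what extent this property forces normality. If all elements of a linear space of random variables satisfy the single equation tested by the Jelito--Pitera statistic, then all elements uncorrelated with a bounded number of factors are close to normal. The bound depends only on the required accuracy, and the only other assumption is finite variance. As a consequence, a stationary process whose spectral measure has no atoms is Gaussian if and only if all its linear filters satisfy this equation. No criterion based on finitely many moments has this property. Finally, we show that the exceptional factors do occur: there is a law with power tails of index approximately $16.3$ that obeys the Rule exactly after any amount of independent normal noise is added.
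\end{abstract}

\maketitle

\section{Introduction}

It was proved in \cite{JP16} that a normal population can be split into lower, middle, and upper parts, in proportions close to 20/60/20, so that the three conditional variances agree. \cite{JeP21} turned this {\it 20-60-20 Rule} into a normality test. Their statistic $N$ estimates the difference between tail and central variances. In their simulations with symmetric alternatives it was usually more powerful than the Jarque--Bera, Anderson--Darling, and Shapiro--Wilk tests.

The test rests on the implication from normality to balance. In this paper we study the opposite implication. One equation cannot identify a univariate law. In a Gaussian model, however, the Rule holds for every portfolio of assets and for every linear filter of a time series, and one may ask whether this is special to Gaussian models. We show that in any market whose portfolios are all balanced, non-normality is confined to a few factors, up to any prescribed accuracy. For stationary time series without periodic components this gives an exact characterisation of Gaussianity. We assume no independence, mixing, ergodicity, symmetry, or moments beyond the second. The corresponding statement for skewness and kurtosis is false, so the result separates the conditional variance framework from that of \cite{JB80}.

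The Rule has been extended to other partitions and to elliptical laws \citep{JP17}, and used to test Gaussian dependence \citep{W24}. Recently, \cite{BJP26} proved that for Gaussian vectors the ratio is the same across wide classes of dispersion measures. In these works the distribution is given and the balance is derived. The known identification theorem, due to \cite{JP20}, requires the conditional variances on {\it all} quantile intervals. Here we use one split and one equation.

Among classical characterisations, the closest one known to us is due to \cite{Br86}. It says that three i.i.d.\ variables are normal if one absolute moment of their linear combinations, of an order that is not an even integer, depends only on the Euclidean norm of the coefficients. That theorem assumes independence and concerns a linear functional of the law; see \cite{KLR73} for the general theory of linear forms. Other criteria for processes assume that an entire distribution is normal, for instance that of a random projection \citep{CGN09} or of a pair of exchangeable variables \citep{ZZ26}. Also, by \cite{DF84}, {\it most} projections of suitably concentrated high-dimensional data are nearly normal. Our conclusion concerns {\it every} portfolio in a subspace of bounded codimension.

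The paper has the following structure. Section~\ref{S:rule} recalls the Rule, and Section~\ref{S:main} states the results. In Section~\ref{S:proofs} we prove the characterisation theorems, while in Section~\ref{S:example} we construct a balanced fat-tailed factor. Section~\ref{S:conclude} returns to the statistic $N$. An auxiliary free boundary problem is solved in Appendix~\ref{A:free}.

\section{The 20-60-20 Rule for portfolios}\label{S:rule}

We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The letter $G$ always denotes a standard normal variable independent of everything else. Let $x\approx 0.84846$ be the unique positive solution of
\begin{equation}\label{eq:x}
qx=p\,\phi(x),\qquad\text{where}\quad q:=1-\Phi(x)\approx 0.19809,\quad p:=1-2q;
\end{equation}
see \cite{JP16}. Let $Y\in L^2$ have quantile function $Q$. We denote by $\mu_A$ and $\sigma^2_A$ the mean and variance of $Q$ under the uniform distribution on $A$, where $A$ is one of the intervals
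\[
L:=(0,q),\qquad M:=(q,1-q),\qquad R:=(1-q,1).
\]
For continuous laws these are the usual conditional means and variances. The Rule states that every normal variable satisfies
\begin{equation}\label{eq:rule}
\sigma_L^2=\sigma_M^2=\sigma_R^2 .
\end{equation}
The statistic $N$ is a constant multiple of $\sqrt n$ times the sample version of $\Delta(Y)/\Var Y$, where
\[
\Delta(Y):=\sigma_L^2+\sigma_R^2-2\sigma_M^2 .
\]
Note that $\Delta(aY+c)=a^2\Delta(Y)$. We call $Y$ {\it balanced} if $\Delta(Y)=0$. This is weaker than \eqref{eq:rule}, and equivalent to it for symmetric $Y$.

By a {\it market} we mean a real linear space $\cV$ of centred square-integrable random variables, of finite or infinite dimension. Its elements are called {\it portfolios}. For a portfolio $Y$ with unit variance we set
\[
\dist(Y):=\sup_{y\in\bR}|\bP[Y\le y]-\Phi(y)|.
\]

\begin{remark}\label{rem:finite}
There is no exact converse to the Rule in any finite dimension $d$. Add to the standard normal density on $\bR^d$ a small bounded non-zero function that is supported in the centred ball of radius $x$ and is orthogonal to all polynomials of degree at most two. In every direction this ball lies within the middle slab. Hence the two quantiles and all conditional means and covariances are unchanged, and every portfolio satisfies \eqref{eq:rule}.
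\end{remark}

\section{Main results}\label{S:main}

Our main theorem is a converse that is uniform in the dimension. It also allows for approximate balance.

\begin{theorem}\label{th:main}
For every $\varepsilon>0$ there exist $K\in\bN$ and $\delta>0$ with the following property. If $\cV$ is a market such that
\begin{equation}\label{eq:approx}
|\Delta(Y)|\le\delta\Var Y\qquad\text{for all }Y\in\cV,
\end{equation}
then there is a subspace $\cF\subset\cV$ of dimension at most $K$ such that $\dist(Y)\le\varepsilon$ for every $Y\in\cV$ that has unit variance and is uncorrelated with $\cF$.
\end{theorem}

Next, let $X=(X_t)_{t\in\bZ}$ be a centred strictly stationary process with finite variance. A {\it filter} of $X$ is a finite sum $\sum_t a_tX_t$ with real coefficients. We write $X=X^c+X^d$ for the usual orthogonal decomposition that corresponds to the atomless and the atomic part of the spectral measure. For example, $X=X^c$ whenever the autocorrelations tend to zero.

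\begin{theorem}\label{th:stationary}
Let $X$ be as above.
\begin{enumerate}[(i)]
\item Assume that the spectral measure of $X$ has no atoms. Then $X$ is Gaussian if and only if all its filters are balanced. Moreover, if the filters satisfy \eqref{eq:approx} with $\delta=\delta(\varepsilon)$, then $\dist(Y)\le\varepsilon$ for every filter $Y$ with unit variance.
\item In general, if all filters of $X$ are balanced, then $X^c$ is Gaussian and independent of $X^d$.
\end{enumerate}
\end{theorem}

In particular, a law with finite variance is normal if and only if all weighted sums of its independent copies are balanced.

In view of Remark~\ref{rem:finite}, one might guess that the factors in Theorem~\ref{th:main} are needed only in finite dimension. This is not the case.

\begin{theorem}\label{th:example}
There exist $\lambda\in(16.2,16.4)$ and a symmetric random variable $F$, whose density lies between two positive multiples of $(1+|y|)^{-1-\lambda}$, such that $F+\sqrt t\,G$ satisfies \eqref{eq:rule} for every $t\ge0$.
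\end{theorem}

Let $(G_t)$ be i.i.d.\ standard normal and independent of $F$. Then $X_t:=F+G_t$ is stationary and non-Gaussian, it spans an infinite-dimensional market, and all its filters satisfy \eqref{eq:rule}. Its spectral measure has exactly one atom.

\begin{remark}
Theorems~\ref{th:main} and~\ref{th:stationary} fail for any criterion that involves only moments of order at most $m$. Indeed, take an i.i.d.\ sequence whose law is discrete and has the first $m$ moments of $G$, as provided by Gauss--Hermite quadrature. Every filter then has vanishing cumulants of orders $3,\ldots,m$. For $m=4$, the population Jarque--Bera statistic of every filter is zero.
\end{remark}

\section{Mathematical framework and proofs}\label{S:proofs}

The proof of Theorem~\ref{th:main} has two parts. A compactness argument reduces it to conditionally i.i.d.\ sequences with constant conditional variance. For such sequences we study the balance equation near the normal law. Its linearisation has a non-trivial kernel, which is the source of Theorem~\ref{th:example}, so we use expansions of arbitrarily high order.

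We first prove a series of lemmas. The first one describes what happens to $\Delta$ when variance escapes to infinity.

\begin{lemma}\label{lm:cont}
If $Y_n\to Y$ in distribution and $\sup_n\bE Y_n^2<\infty$, then
\[
\Delta(Y_n)-q^{-1}\bE Y_n^2\to\Delta(Y)-q^{-1}\bE Y^2 .
\]
\end{lemma}

\begin{proof}
We have $\Delta(Y)-q^{-1}\bE Y^2=-q^{-1}\int_MQ^2-\mu_L^2-\mu_R^2-2\sigma_M^2$. The quantile functions converge almost everywhere and are bounded in $L^2(0,1)$. Hence they converge in $L^1(0,1)$ and, being monotone, are uniformly bounded on $M$. Thus every term converges.
\end{proof}

Next, we show that random volatility always destroys the balance. The monotonicity of the quantile ratio in the proof is a case of the dispersive ordering theorem of \cite{LT81}; we verify it directly.

\begin{lemma}\label{lm:mixture}
If $S\ge0$ is square-integrable and not a.s.\ constant, then $\Delta(SG)>0$.
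\end{lemma}

\begin{proof}
Let $F_0,F_1$ be the distribution functions of $|G|$ and $S|G|$, and let $r_0,r_1$ be their quantile functions. For $\theta>1$, the map $u\mapsto F_0(\theta r_0(u))$ has derivative $\theta\exp(-(\theta^2-1)r_0(u)^2/2)$, so it is strictly concave on $[0,1]$. Since $F_1(y)=\bE F_0(y/S)$ for $y>0$, Jensen's inequality gives
\[
F_1(\theta y)<F_0\big(\theta r_0(F_1(y))\big).
\]
Thus $y/r_0(F_1(y))$ is strictly increasing. Equivalently, $r_1/r_0$ is strictly increasing on $(F_1(0),1)$; it vanishes on $(0,F_1(0)]$.

For $SG$, the quantity $\sigma_M^2$ is the mean of $r_1^2$ on $(0,p)$, and $\sigma_L^2=\sigma_R^2$ is the variance of $r_1$ on $(p,1)$. Let $c:=r_1(p)/r_0(p)$. On $(0,p)$ we have $r_1\le cr_0$, so $\sigma_M^2(SG)\le c^2\sigma_M^2(G)$. On $(p,1)$ the function $r_1-cr_0=(r_1/r_0-c)r_0$ is non-decreasing and non-constant. Two non-decreasing functions have non-negative covariance, so $\sigma_R^2(SG)>c^2\sigma_R^2(G)$. The claim follows from \eqref{eq:rule} for $G$.
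\end{proof}

We call $Y\in L^2$ {\it persistently balanced} if it is symmetric and $Y+\sqrt t\,G$ is balanced for all $t>0$. This property is invariant under scaling. We now translate it into two equations for the function $W_Y(y):=\bE|Y-y|$. Set
\[
\gamma:=p+2q/p>1 .
\]

\begin{lemma}\label{lm:flow}
Let $Y\in L^2$ be symmetric. For $t>0$, let $u_t$ be the density and $b=b(t)$ the $(1-q)$-quantile of $Y_t:=Y+\sqrt t\,G$. Then $W_{Y_t}'(b)=p$ and
\[
\frac{d}{dt}\Delta(Y_t)=\frac{u_t(b)}{q^2}\big(\gamma b-W_{Y_t}(b)\big).
\]
\end{lemma}

\begin{proof}
The first claim follows from $W_{Y_t}'(y)=2\bP[Y_t\le y]-1$. Let $m_j(t):=\bE(Y_t-b(t))_+^j$. The heat equation gives $m_1'=u_t(b)/2-qb'$ and $m_2'=q-2m_1b'$. The truncated moments $M_j:=\bE[Y_t^j;Y_t>b]$ are $M_1=m_1+qb$ and $M_2=m_2+2bm_1+qb^2$. Hence $M_1'=u_t(b)/2$ and $M_2'=q+bu_t(b)$. By symmetry,
\[
\tfrac12\Delta(Y_t)=\frac{M_2}{q}-\frac{M_1^2}{q^2}-\frac{\bE Y^2+t-2M_2}{p}.
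\]
The derivative of the right-hand side is $q^{-1}u_t(b)(b/p-\mu_R)$. It remains to note that $W_{Y_t}(b)=pb+2q\mu_R$.
\end{proof}

The function $W_G(y)=y(2\Phi(y)-1)+2\phi(y)$ is entire, and \eqref{eq:x} gives
\begin{equation}\label{eq:WG}
W_G(x)=\gamma x,\qquad W_G'(x)=p,\qquad W_G''(x)=2\phi(x)=(\gamma-p)x .
\end{equation}
For a symmetric $Y$ with characteristic function $f$ we have the classical formula
\begin{equation}\label{eq:fourier}
W_Y(y)=\frac2\pi\int_0^\infty\frac{1-f(\xi)\cos(y\xi)}{\xi^2}\,d\xi .
\end{equation}
Thus, if $f(\xi)=e^{-\xi^2/2}(1+h(\xi))$, then $W_Y=W_G-w_h$, where
\[
w_h(y):=\frac2\pi\int_0^\infty h(\xi)\,\xi^{-2}e^{-\xi^2/2}\cos(y\xi)\,d\xi .
\]
For $\eta\in(0,1]$, we consider the Banach space of complex functions $h$ on $(0,\infty)$ with finite norm
\[
\|h\|_\eta:=\int_0^\infty|h(\xi)|\,(1+\xi)\,\xi^{-2}e^{\eta\xi-\xi^2/2}\,d\xi ,
\]
and the linear functional
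\begin{equation}\label{eq:ell}
\ell(h):=w_h'(x)+xw_h(x)=\frac2\pi\int_0^\infty h(\xi)\,\frac{x\cos(x\xi)-\xi\sin(x\xi)}{\xi^{2}}\,e^{-\xi^2/2}\,d\xi .
\end{equation}

\begin{lemma}\label{lm:Psi}
There are absolute constants $c,C>0$ such that, for each $\eta\in(0,1]$, there is a holomorphic function $\Psi$ on the ball $\{\|h\|_\eta<c\eta\}$ with the following properties.
\begin{enumerate}[(i)]
\item $\Psi(0)=0$, and the derivatives $\Psi_n$ of $\Psi$ at zero satisfy $\Psi_1=\ell$ and
\[
|\Psi_n[h_1,\ldots,h_n]|\le n!\,C^n\eta^{1-n}\,\|h_1\|_\eta\cdots\|h_n\|_\eta .
\]
\item Let $Y$ be persistently balanced and $t>0$. If $Y+\sqrt t\,G$ has characteristic function $e^{-\xi^2/2}(1+h(\xi))$ with $h$ in the ball, then $\Psi(h)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the strip $|\operatorname{Im}y|<\eta$, the function $w_h$ is holomorphic, and $|w_h|,|w_h'|\le\|h\|_\eta$. By \eqref{eq:WG}, there are $c_0\in(0,1)$ and $c>0$ such that $|W_G(y)-\gamma y|\ge(c/c_0)|y-x|$ for complex $y$ with $|y-x|\le c_0$. By Rouch\'e's theorem, for $\|h\|_\eta<c\eta$ the function $W_G(y)-w_h(y)-\gamma y$ has exactly one zero $b(h)$ in the disc $|y-x|<c_0\eta$. This zero is simple, so it is holomorphic in $h$. By uniqueness, it is real for real $h$. Define
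\[
\Psi(h):=p-W_G'(b(h))+w_h'(b(h)).
\]
To first order we have $b(h)-x=w_h(x)/(p-\gamma)$, so \eqref{eq:WG} gives $\Psi_1=\ell$. Moreover, $|\Psi|\le C_0\eta$ with an absolute constant $C_0$. Cauchy's estimate for $\Psi(\sum_iz_ih_i)$ on the polydisc $|z_i|<c\eta/(n\|h_i\|_\eta)$ bounds the norm of $\Psi_n$ by $C_0\eta\,(n/(c\eta))^n$. Since $n^n\le e^nn!$, this proves (i).

For (ii), put $W:=W_G-w_h=W_{Y+\sqrt tG}$. Lemma~\ref{lm:flow} gives a real $b$ with $W(b)=\gamma b$ and $W'(b)=p$. As $|W'|\le1<\gamma$ on $\bR$, the first equation has only one real solution. Hence $b=b(h)$, and $\Psi(h)=0$.
\end{proof}

The first-order expansion already improves the integrability.

\begin{lemma}\label{lm:four}
If $Y$ is persistently balanced, then $\bE Y^4<\infty$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:Psi} with $\eta=1$ to $aY+G$, for which $h(\xi)=\bE\cos(a\xi Y)-1$. As $a\to0$ we have $\|h\|_1=O(a^2)$ and $\Psi(h)=0$, so $\ell(h)=O(a^4)$. On the other hand, $\ell(h)=-\bE\psi(aY)$, where
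\[
\psi(y):=\tfrac12\big(\Theta(x+y)+\Theta(x-y)\big)-\Theta(x),\qquad\Theta:=W_G'+xW_G .
\]
Since $\Theta''(z)=2(x-z)\phi(z)$, we get $\psi''(y)=y(\phi(x-y)-\phi(x+y))\ge0$. Also, $\psi(0)=\psi'(0)=0$. Thus $\psi\ge0$, and $\psi(y)\sim x\phi(x)y^4/6$ as $y\to0$. Fatou's lemma applied to $a^{-4}\psi(aY)$ completes the proof.
\end{proof}

Now, we compare the linear and non-linear terms of $\Psi$ on high powers of $\xi$. The second estimate below follows the principle of \cite{Be75}: in an analytic function of a rapidly divergent series, the linear term dominates the late coefficients. Set
\[
J(r):=\int_0^\infty\xi^{r-1}e^{-\xi^2/2}\,d\xi=2^{r/2-1}\Gamma(r/2).
\]
Below, $\sum_{\mathbf j}$ denotes the sum over positive integers $j_1,\ldots,j_n$ with $j_1+\ldots+j_n=k$, and $\binom{k}{\mathbf j}:=k!/(j_1!\cdots j_n!)$.

\begin{lemma}\label{lm:powers}
As $s\to\infty$, we have
\begin{equation}\label{eq:osc}
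\ell(\xi^s)/J(s)=-\tfrac2\pi e^{-x^2/4}\sin(x\sqrt s)+o(1).
\end{equation}
Moreover, fix $\alpha\ge4$ and $C>0$, and let $\eta=k^{-1/2}$. Then, as $k\to\infty$,
\begin{equation}\label{eq:nonlinear}
\sum_{n=2}^kC^n\eta^{1-n}\sum_{\mathbf j}\binom{k}{\mathbf j}\prod_{i=1}^n\|\xi^{\alpha j_i}\|_\eta=O\big(k^{-1/2}J(\alpha k)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ have the chi distribution with $s$ degrees of freedom. By \eqref{eq:ell},
\[
\ell(\xi^s)/J(s)=\tfrac2\pi\,\bE\big[x\chi^{-1}\cos(x\chi)-\sin(x\chi)\big].
\]
We have $\bE\chi^{-1}\to0$, and $\chi-\sqrt s$ converges in distribution to $G/\sqrt2$. This gives \eqref{eq:osc}.

In the rest of the proof, the constants depend only on $\alpha$ and $C$. From $\eta\xi\le1+\xi^2/(4k)$ we get, for $1\le j\le k$,
\[
\|\xi^{\alpha j}\|_\eta\le e\big(1-\tfrac1{2k}\big)^{-\alpha j/2}\big(J(\alpha j)+J(\alpha j-1)\big)\le C_1J(\alpha j).
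\]
By Stirling's formula, $J(\alpha j)$ is comparable to $\alpha^{\alpha j/2}(j!)^{\alpha/2}j^{-(\alpha+2)/4}$, uniformly in $j\ge1$. Since $k/(j_1\cdots j_n)\le n\le2^n$ and $\alpha\ge4$, it follows that
\[
\frac{1}{J(\alpha k)}\binom{k}{\mathbf j}\prod_{i}\|\xi^{\alpha j_i}\|_\eta\le C_2^n\binom{k}{\mathbf j}^{1-\alpha/2}\le C_2^n\binom{k}{\mathbf j}^{-1}.
\]
The elementary inequality $\sum_{i=1}^{m-1}i!\,(m-i)!\le4(m-1)!$ and induction on $n$ give $\sum_{\mathbf j}j_1!\cdots j_n!\le4^{n-1}(k-n+1)!$. Also, $k!/(k-n+1)!\ge(k!)^{(n-1)/k}\ge(k/e)^{n-1}$. Hence the left-hand side of \eqref{eq:nonlinear} is at most
\[
J(\alpha k)\sum_{n\ge2}(CC_2)^n\big(4e/\sqrt k\big)^{n-1}=O\big(k^{-1/2}J(\alpha k)\big).\qedhere
\]
\end{proof}

The next lemma is the key step in the proof of Theorem~\ref{th:main}.

\begin{lemma}\label{lm:key}
Let $Y_1,Y_2,\ldots$ be conditionally i.i.d.\ given some $\sigma$-field, with conditional mean $0$ and conditional variance $1$. If all their finite linear combinations are balanced, then their conditional law is a.s.\ standard normal.
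\end{lemma}

\begin{proof}
The sequence $(Y_{2i-1}-Y_{2i})/\sqrt2$ satisfies the same assumptions, and by Cram\'er's decomposition theorem it suffices to treat this sequence. So we may assume that the conditional law is symmetric. Let $f$ be its random characteristic function, which is real.

Fix $m$ and $t>0$. By the conditional Central Limit Theorem,
\[
Y_1+\ldots+Y_m+\sqrt{t/n}\,(Y_{m+1}+\ldots+Y_{m+n})\xrightarrow{\,d\,}Y_1+\ldots+Y_m+\sqrt t\,G
\]
as $n\to\infty$, and both sides have the same second moment. By Lemma~\ref{lm:cont}, the sum $Y_1+\ldots+Y_m$ is persistently balanced. In particular, $\bE Y_1^4<\infty$ by Lemma~\ref{lm:four}.

\smallskip\noindent{\it Step 1: orders of vanishing.}
Let $D(u):=f(u)e^{u^2/2}-1$ for $0<u\le1$, and $D(u):=0$ for $u>1$. Taylor's formula gives $|D(u)|\le Cu^2$ with a deterministic constant, and $\bE|D(u)|\le Cu^4$. For $j\ge1$ put
\[
H_j(u):=\bE[D(u)^j],\qquad s_j:=\sup\Big\{r:\int_0^1\bE\big[|D(u)|^j\big]\,u^{-r-1}\,du<\infty\Big\},
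\]
and let $s_0:=0$. Then $s_j\ge2j$ and $s_1\ge4$.

Suppose first that $s_1=\infty$. Almost surely, $\int_0^1|D(u)|u^{-r-1}du<\infty$ for all $r\in\bN$. Fix such an outcome. There are then points $u_r\in(0,1/r)$ with $|D(u_r)|\le u_r^r$. Along this sequence, $f(u)-e^{-u^2/2}$ is smaller than every power of $u$. Assume that the conditional moments of order less than $2m$ are those of $G$, and integrate the non-negative function
\[
y\mapsto(-1)^mu_r^{-2m}\Big(\cos(u_ry)-\sum_{i<m}\frac{(-1)^i(u_ry)^{2i}}{(2i)!}\Big)
\]
against the conditional law. Fatou's lemma shows that the moment of order $2m$ is finite, and dominated convergence shows that it equals $\bE G^{2m}$. By induction all moments agree, so the conditional law is standard normal.

From now on we assume that $s_1<\infty$ and look for a contradiction. The Cauchy--Schwarz inequality gives $s_{j-1}+s_{j+1}\le2s_j$. Thus all $s_j$ are finite, and the increments $s_j-s_{j-1}$ are non-increasing and lie in $[2,s_1]$. In particular, $s_j/j$ is non-increasing. Depending on whether the increments are all equal, one of the following holds:
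\begin{enumerate}[(A)]
\item $s_j=js_1$ for all $j$;
\item for all large $k$, we have $s_j>js_k/k$ whenever $1\le j<k$.
\end{enumerate}
Moreover, $\sqrt{s_k}\to\infty$ while $\sqrt{s_{k+2}}-\sqrt{s_k}\to0$. By \eqref{eq:osc}, there is $c_*>0$ such that
\begin{equation}\label{eq:goodk}
|\ell(\xi^{s_k})|\ge c_*J(s_k)\qquad\text{for infinitely many even }k.
\end{equation}
In Steps 2 and 3 we fix an even $k\ge2$ and write $s:=s_k$, $\alpha:=s/k\ge2$, and $\eta:=k^{-1/2}$. The implied constants in these steps may depend on $k$.

\smallskip\noindent{\it Step 2: an equation of order $k$.}
For $a>0$ let $H_j^a(\xi):=H_j(a\xi)$. If $1\le r<s_j$, then the weight that defines $\|\cdot\|_\eta$ is bounded by a multiple of $\xi^{-r-1}$. Therefore
\begin{equation}\label{eq:size}
\|H_j^a\|_\eta\le C_{j,r}\,a^r,\qquad a>0,\quad 1\le r<s_j .
\end{equation}
Let $0\le m\le k$ and $ka^2\le1/2$. The variable $a(Y_1+\ldots+Y_m)+\sqrt{1-ma^2}\,G$ has characteristic function $e^{-\xi^2/2}(1+\tilde h_m(\xi))$, where $\tilde h_m(\xi):=\bE[(f(a\xi)e^{a^2\xi^2/2})^m]-1$. For $\xi\le1/a$ the function $\tilde h_m$ equals
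\[
h_m:=\sum_{j=1}^k\binom mjH_j^a ,
\]
and for $\xi>1/a$ the two differ by at most $2e^{\xi^2/4}$. Hence $\|\tilde h_m-h_m\|_\eta$ vanishes faster than any power of $a$ as $a\to0$. For small $a$, Lemma~\ref{lm:Psi} gives $\Psi(\tilde h_m)=0$, and so $\Psi(h_m)=O(a^{s+1})$.

Put $\beta:=(s+1)/(k+1)\in[1,\alpha)$. For $j\le k$ we have $j\beta<s_j$, so $\|H_j^a\|_\eta=O(a^{j\beta})$. Taylor's formula of order $k$ now yields
\[
\sum_{n=1}^k\frac1{n!}\sum_{1\le j_1,\ldots,j_n\le k}\binom m{j_1}\cdots\binom m{j_n}\Psi_n[H_{j_1}^a,\ldots,H_{j_n}^a]=O(a^{s+1}).
\]
The terms with $j_1+\ldots+j_n>k$ are themselves $O(a^{s+1})$. The product of binomial coefficients is a polynomial in $m$ of degree $j_1+\ldots+j_n$, with leading coefficient $1/(j_1!\cdots j_n!)$. Taking the $k$th finite difference over $m=0,\ldots,k$ removes all terms of degree less than $k$. We are left with
\begin{equation}\label{eq:orderk}
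\sum_{n=1}^kT_n(a)=O(a^{s+1}),\qquad T_n(a):=\frac1{n!}\sum_{\mathbf j}\binom k{\mathbf j}\Psi_n[H_{j_1}^a,\ldots,H_{j_n}^a].
\end{equation}
Note that $T_1(a)=\ell(H_k^a)$. By \eqref{eq:size} with $r=1$, we also have $T_n(a)=O(a^n)$ uniformly in $a>0$.

\smallskip\noindent{\it Step 3: averaging over scales.}
The functions $H_j$ need not behave like powers near zero. We overcome this by averaging in $a$, in the spirit of P\'olya peaks \citep{DS72}. For $\epsilon\in(0,1)$ and $B>0$, set
\[
v(a):=\min\{a^{-s-\epsilon},Ba^{-s+\epsilon}\},\qquad I:=\int_0^\infty H_k(a)v(a)\frac{da}a ,
\]
and write $\langle T\rangle:=I^{-1}\int_0^\infty T(a)v(a)\,da/a$. Since $k$ is even, $H_k=\bE|D|^k\ge0$. By the definition of $s_k$, we have $0<I<\infty$, and $I\to\infty$ as $B\to\infty$. All limits in this step are taken as $B\to\infty$ first and $\epsilon\to0$ afterwards, using upper limits where needed.

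Let $T$ be a function that is $O(a^{s+\epsilon_0})$ near zero for some $\epsilon_0>0$, and $O(a^k)$ away from zero. Since $v(a)\le a^{-s-\epsilon}$ and $s>k$, the quantity $I\langle|T|\rangle$ is bounded in $B$ when $\epsilon<\epsilon_0$. Hence $\langle T\rangle\to0$. By \eqref{eq:orderk}, this applies to $T_1+\ldots+T_k$.

Let $\omega(\xi):=\max\{\xi,1/\xi\}$. The ratio $v(u/\xi)/v(u)$ lies between $\xi^s\omega(\xi)^{-\epsilon}$ and $\xi^s\omega(\xi)^\epsilon$. The substitution $u=a\xi$ therefore gives
\begin{equation}\label{eq:average}
\xi^s\omega(\xi)^{-\epsilon}\le\langle H_k^a(\xi)\rangle\le\xi^s\omega(\xi)^{\epsilon}.
\end{equation}
By Fubini's theorem and dominated convergence, $|\langle T_1\rangle-\ell(\xi^s)|\to0$.

For the remaining terms we use $|H_j|^{k/j}\le H_k$, valid for $j\le k$. H\"older's inequality, Minkowski's integral inequality, and \eqref{eq:average} give
\[
\Big\langle\prod_i\|H_{j_i}^a\|_\eta\Big\rangle
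\le\prod_i\big\langle\|H_{j_i}^a\|_\eta^{k/j_i}\big\rangle^{j_i/k}
\le\prod_i\big\|\langle H_k^a\rangle^{j_i/k}\big\|_\eta
\le\prod_i\|\xi^{\alpha j_i}\omega^\epsilon\|_\eta .
\]
Combining these facts with Lemma~\ref{lm:Psi}(i), we obtain
\begin{equation}\label{eq:final}
|\ell(\xi^s)|\le\sum_{n=2}^kC^n\eta^{1-n}\sum_{\mathbf j}\binom k{\mathbf j}\prod_{i=1}^n\|\xi^{\alpha j_i}\|_\eta ,
\end{equation}
where $C$ is the absolute constant from that lemma.

\smallskip\noindent{\it Step 4: the contradiction.}
In case (A), $\alpha=s_1\ge4$ does not depend on $k$. Then \eqref{eq:final} and \eqref{eq:nonlinear} give $\ell(\xi^{s_k})/J(s_k)\to0$ along even $k$, which contradicts \eqref{eq:goodk}.

In case (B), let $k$ be large and even. For $n\ge2$ we have $s_{j_1}+\ldots+s_{j_n}>s$. By \eqref{eq:size}, $T_n(a)=O(a^{s+\epsilon_0})$ near zero for some $\epsilon_0>0$. Step 3 then gives $\langle T_n\rangle\to0$ for all $n\ge2$, and hence $\ell(\xi^{s_k})=0$. This again contradicts \eqref{eq:goodk}.
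\end{proof}

We can now prove the main theorem. The passage to an exchangeable limit is the standard argument of \cite{BS74}; see also \cite{Al77}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that the claim fails for some $\varepsilon>0$. For each $n$, take a market that violates it with $K=n$ and $\delta=1/n$. In this market we can successively choose $n$ orthonormal portfolios, each with $\dist>\varepsilon$.

The laws on $\bR^k$ whose coordinates have second moments at most one form a compact set in the Prokhorov metric. Fix $m$, partition this set into finitely many cells of diameter at most $1/m$, and colour each increasing $k$-tuple of the chosen portfolios by the cell of its law. We apply the finite Ramsey theorem for $k=1,\ldots,m$, with $n\ge m$ large enough. This gives orthonormal variables $Z_{m,1},\ldots,Z_{m,m}$ such that
\[
\dist(Z_{m,1})>\varepsilon,\qquad\Big|\Delta\Big(\sum_ia_iZ_{m,i}\Big)\Big|\le\frac{|a|^2}m\quad\text{for all }a\in\bR^m,
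\]
and such that the laws of any two increasing tuples of equal length are within $1/m$ of each other.

Along a subsequence, the finite-dimensional distributions converge to those of a sequence $(Y_i)_{i\ge1}$, all of whose subsequences have the same law. By the Ryll-Nardzewski theorem, such a sequence is conditionally i.i.d.; see \cite[Theorem 1.1]{Ka05}. Fatou's lemma gives $\bE(Y_1+\ldots+Y_k)^2\le k$ for all $k$. Hence the conditional mean is zero, and the conditional standard deviation $S$ satisfies $\bE S^2\le1$. Lemma~\ref{lm:cont} now yields
\begin{equation}\label{eq:defect}
\Delta\Big(\sum_ia_iY_i\Big)=-\frac{|a|^2}{q}\,(1-\bE S^2).
\end{equation}
The sums $k^{-1/2}(Y_1+\ldots+Y_k)$ converge in distribution to $SG$ and have the same second moment as $SG$. Thus $\Delta(SG)=-(1-\bE S^2)/q\le0$. By Lemma~\ref{lm:mixture}, $S$ is constant. But then $\Delta(SG)=0$, so $S=1$.

By \eqref{eq:defect}, the sequence $(Y_i)$ satisfies the assumptions of Lemma~\ref{lm:key}. Hence $Z_{m,1}\to G$ in distribution along the subsequence. As $\Phi$ is continuous, $\dist(Z_{m,1})\to0$, which is a contradiction.
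\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stationary}]
We work on the path space, where the shift induces a unitary operator $U$ on $L^2$. Let $\cV=\cV^c\oplus\cV^d$, where the three spaces are the closed real spans of $X$, $X^c$, and $X^d$. By Lemma~\ref{lm:cont}, inequality \eqref{eq:approx} extends from the filters to $\cV$. Assume that it holds with $\delta=\delta(\varepsilon)$, and let $P$ be the orthogonal projection onto the space $\cF$ from Theorem~\ref{th:main}.

Let $Y\in\cV^c$ have unit variance. Its spectral measure has no atoms, so Wiener's lemma gives
\begin{equation}\label{eq:wiener}
\frac1n\sum_{j=1}^n\big|\bE[Z\,U^jY]\big|^2\to0,\qquad Z\in L^2 .
\end{equation}
As $\cF$ is finite-dimensional, $PU^jY\to0$ along some sequence of indices. Along it, the standardised variables $U^jY-PU^jY$ satisfy $\dist\le\varepsilon$ and, by stationarity, converge in distribution to $Y$. Therefore $\dist(Y)\le\varepsilon$. If all filters are balanced, this holds for every $\varepsilon$, so all elements of $\cV^c$ are normal. Together with \eqref{eq:rule}, this proves (i) and the Gaussianity in (ii).

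To prove independence, take $Y\in\cV^c$ and $Y'\in\cV^d$, and put $g:=e^{iY}-\bE e^{iY}$. Since $\cV^c$ is Gaussian,
\[
\bE[\bar g\,U^jg]=e^{-\Var Y}\big(e^{\bE[YU^jY]}-1\big).
\]
By \eqref{eq:wiener} and Wiener's lemma, the spectral measure of $g$ has no atoms. On the other hand, the orbit of $Y'$ under $U$ is precompact in $L^2$, and hence so is the orbit of $e^{-iY'}$. Thus $e^{-iY'}$ lies in the closed span of the eigenfunctions of $U$ and is orthogonal to $g$. This means that $\bE e^{i(Y+Y')}=\bE e^{iY}\,\bE e^{iY'}$, as required.
\end{proof}

\section{Example: a balanced factor with fat tails}\label{S:example}

In this section we prove Theorem~\ref{th:example}. By Lemma~\ref{lm:flow}, we need a solution $W$ of the heat equation that satisfies two conditions on an unknown curve $b(t)$. We first solve this problem between the curves $\pm b(t)$. Then we extend the solution to the whole line and check that it comes from a probability law. The first part is contained in the following lemma, whose proof is deferred to Appendix~\ref{A:free}.

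\begin{lemma}\label{lm:free}
There exist $\lambda\in(16.2,16.4)$, constants $c,t_0>0$, a continuous function $b>0$, and a real classical solution $\widetilde W$ of $\partial_t\widetilde W=\frac12\partial_y^2\widetilde W$ on $\{|y|\le b(t),\ t>t_0\}$, even in $y$, such that
\begin{gather}
\widetilde W(b(t),t)=\gamma b(t),\qquad\partial_y\widetilde W(b(t),t)=p,\label{eq:boundary}\\
\widetilde W(0,t)=\sqrt t\,W_G(0)+c\,t^{(1-\lambda)/2}+g(t).\nonumber
\end{gather}
Here $g$ is holomorphic in $\{|t|>t_0,\ |\arg t|<\pi\}$ and satisfies $|g(t)|\le C|t|^{-19/2}$ there.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:example}]
First, we write $g$ as a Laplace transform. For $r\ge t_1:=2t_0$, let $\Gamma_r$ be the contour $\{r+\rho e^{\pm3\pi i/4}:\rho\ge0\}$, oriented upwards. For $|\arg\xi|\le\pi/12$ set
\[
\kappa_1(\xi):=\frac{\xi}{2\pi i}\int_{\Gamma_r}g(\zeta)e^{\zeta\xi^2/2}\,d\zeta .
\]
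This function is holomorphic, real for $\xi>0$, independent of $r$, and bounded by $C|\xi|r^{-17/2}e^{r|\xi|^2/2}$. The choice $r=t_1\max\{1,|\xi|^{-2}\}$ gives
\begin{equation}\label{eq:kappa}
|\kappa_1(\xi)|\le C|\xi|^{18}e^{t_1|\xi|^2/2}.
\end{equation}
For $t>t_1$, Fubini's theorem and Cauchy's formula give
\[
\int_0^\infty\kappa_1(\xi)e^{-t\xi^2/2}\,d\xi=\frac1{2\pi i}\int_{\Gamma_{t_1}}\frac{g(\zeta)}{t-\zeta}\,d\zeta=g(t).
\]
Let $c_1:=c/J(\lambda-1)>0$ and $\kappa(\xi):=c_1\xi^{\lambda-2}+\kappa_1(\xi)$. For $y\in\bR$ and $t>t_1$ define
\[
W(y,t):=\sqrt t\,W_G(y/\sqrt t)+\int_0^\infty\kappa(\xi)e^{-t\xi^2/2}\cos(y\xi)\,d\xi .
\]
This is an even solution of the heat equation with $W(0,t)=\widetilde W(0,t)$. Solutions of the heat equation are analytic in $y$, and their derivatives satisfy $\partial_y^{2n}W=2^n\partial_t^nW$. Hence $W$ and $\widetilde W$ have the same Taylor series at $y=0$ and agree for $|y|\le b(t)$. In particular, $W$ satisfies \eqref{eq:boundary}.

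Next, we show that $u_t:=\frac12\partial_y^2W(\cdot,t)$ is positive for large $t$. We have
\[
\sqrt t\,u_t(\sqrt t\,z)=\phi(z)+\frac{c_1}2\,t^{-\lambda/2}\,\Pi(z)-\frac1{2t}\int_0^\infty\xi^2\kappa_1(\xi/\sqrt t)\,e^{-\xi^2/2}\cos(z\xi)\,d\xi ,
\]
where $\Pi(z):=-\int_0^\infty\xi^\lambda e^{-\xi^2/2}\cos(z\xi)\,d\xi$. In both integrals we write the cosine as the real part of $e^{i|z|\xi}$ and rotate the contour by $\pi/12$. For large $t$, estimate \eqref{eq:kappa} then gives
\begin{equation}\label{eq:density}
\sqrt t\,u_t(\sqrt t\,z)=\phi(z)+\frac{c_1}2\,t^{-\lambda/2}\,\Pi(z)+O\big(t^{-10}(1+|z|)^{-21}\big),
\end{equation}
uniformly in $z$. After rescaling by $|z|$, dominated convergence gives
\[
\Pi(z)\sim\Gamma(\lambda+1)\sin(\pi\lambda/2)\,|z|^{-\lambda-1},\qquad|z|\to\infty .
\]
Since $16<\lambda<18$, the sine is positive. So there is $z_0$ such that, for all large $t$, the second term in \eqref{eq:density} is positive and dominates the error on $|z|\ge z_0$. On $|z|\le z_0$, the term $\phi(z)$ dominates the other two for large $t$. Thus there is $t_2>t_1$ such that, for each $t\ge t_2$, the function $u_t$ is positive and comparable to $(1+|y|)^{-1-\lambda}$.

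The Fourier transform of $u_t$ is $e^{-t\xi^2/2}(1-\frac\pi2\xi^2\kappa(|\xi|))$, so $u_t$ is a probability density. Let $F$ have density $u_{t_2}$. Then $F_t:=F+\sqrt{t-t_2}\,G$ has density $u_t$, and $W_{F_t}=W(\cdot,t)$ by \eqref{eq:fourier}. The second condition in \eqref{eq:boundary} says that $b(t)$ is the $(1-q)$-quantile of $F_t$. The first condition and Lemma~\ref{lm:flow} show that $\Delta(F_t)$ is constant for $t>t_2$, and Lemma~\ref{lm:cont} extends this to $t=t_2$.

Finally, by \eqref{eq:density}, the two quantiles and the first two truncated moments of $F_t/\sqrt t$ differ from those of $G$ by $O(t^{-\lambda/2})$. Hence $\Delta(F_t)=O(t^{1-\lambda/2})\to0$, and the constant is zero. By symmetry, \eqref{eq:rule} follows.
\end{proof}

\section{Concluding remarks and other applications}\label{S:conclude}

We have shown that the balance of tail and central variances across all portfolios forces normality outside a small set of factors, and that such factors can exist. Let us spell out what this means for the test of \cite{JeP21}. For a stationary ergodic sample from a non-degenerate $Y\in L^2$, the empirical quantile function converges in $L^2(0,1)$ almost surely. Hence $N/\sqrt n$ converges to a positive multiple of $\Delta(Y)/\Var Y$. This has two consequences.

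\begin{enumerate}[-]
\item By Lemma~\ref{lm:mixture}, $N\to+\infty$ for every non-normal scale mixture of centred normal laws with finite variance. Thus the right-sided test is consistent against this whole class, which includes the logistic law, the Laplace law, and Student's $t$ with more than two degrees of freedom.
\item Consider any non-Gaussian stationary ergodic process with finite variance and atomless spectral measure. By Theorem~\ref{th:stationary}, there is a filter for which the statistic computed from the filtered data satisfies $|N|\to\infty$, at rate $\sqrt n$. By continuity and homogeneity of $\Delta$, the filter can be chosen with integer coefficients. This covers skewed alternatives, although $N$ gives equal weight to both tails.
\end{enumerate}

Two questions remain open. First, the constants $K$ and $\delta$ in Theorem~\ref{th:main} come from compactness, and we have no explicit bounds for them. Second, the factor in Theorem~\ref{th:example} has power tails. We do not know whether a persistently balanced variable with all moments finite must be normal.

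\appendix
\section{Solution of the free boundary problem}\label{A:free}

In this section we prove Lemma~\ref{lm:free}. The Legendre transform in $y$ turns the unknown boundary into a fixed one.

\smallskip\noindent{\it Step 1: reduction.}
Suppose that $V(u,\tau)$ is real, even in $u\in[-p,p]$, satisfies $V_{uu}<0$, and solves
\begin{equation}\label{eq:V}
V_\tau=-V-1/V_{uu},\qquad V(p,\tau)+(\gamma-p)V_u(p,\tau)=0 .
\end{equation}
Then $\Lambda(u,t):=\sqrt t\,V(u,\frac12\log t)$ solves $\Lambda_t=-1/(2\Lambda_{uu})$. Define
\[
\widetilde W(y,t):=\Lambda(u,t)+uy\quad\text{at}\quad y=-\Lambda_u(u,t),\qquad b(t):=-\Lambda_u(p,t).
\]
We get $\widetilde W_y=u$, $\widetilde W_{yy}=-1/\Lambda_{uu}$, and $\widetilde W_t=\Lambda_t$. Hence $\widetilde W$ solves the heat equation, satisfies \eqref{eq:boundary}, and has $\widetilde W(0,t)=\sqrt t\,V(0,\frac12\log t)$.

Let $V_0(u):=2\phi(y)$, where $u=2\Phi(y)-1$. Then $V_0'=-y$ and $V_0''=-1/V_0$, so $V_0$ is a stationary solution of \eqref{eq:V} by \eqref{eq:WG}. For $V=V_0+z$, the equation becomes
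\begin{equation}\label{eq:z}
z_\tau+Az=\cQ(z),\qquad Az:=z-V_0^2z_{uu},\qquad\cQ(z):=\frac{V_0^3z_{uu}^2}{1-V_0z_{uu}},
\end{equation}
with the same linear boundary condition.

\smallskip\noindent{\it Step 2: the spectrum.}
With this boundary condition, $A$ is a regular Sturm--Liouville operator on the even functions in $L^2((-p,p),V_0^{-2}du)$. It is self-adjoint and positive, with quadratic form
\[
\int_{-p}^p\big(V_0^{-2}|z|^2+|z'|^2\big)\,du+\frac{2|z(p)|^2}{\gamma-p}.
\]
Let $\lambda_0<\lambda_1<\ldots$ be its eigenvalues. In the variable $y$ we have $Az=z-z_{yy}-yz_y$. With $z=e^{-y^2/2}n(y)$, the eigenvalue problem reads
\[
-n''+yn'=(\lambda_j-2)n,\qquad n'(0)=n'(x)=0 .
\]
Constant $n$ gives $\lambda_0=2$. The other eigenfunctions correspond bijectively, through $m=e^{-y^2/4}n'$, to those of
\[
-m''+\tfrac14y^2m=\big(\lambda_j-\tfrac52\big)m,\qquad m(0)=m(x)=0 .
\]
By the min-max principle, $0\le\lambda_j-\frac52-j^2\pi^2/x^2\le x^2/4$ for $j\ge1$. Since $13.70<\pi^2/x^2<13.71$ and $x^2/4<0.18$, we obtain
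\[
\lambda:=\lambda_1\in(16.2,16.4),\qquad\lambda_2>57 .
\]

Let $\cH_0$ be the space of even complex $H^1$ functions, normed by the quadratic form. Let $\cH_1:=A^{-1}\cH_0$, with the norm $\|Az\|_{\cH_0}$, which is equivalent to the $H^3$ norm. Choose real eigenfunctions $e_j$ that form an orthonormal basis of $\cH_0$. As $H^1$ is a Banach algebra, $\cQ$ is a holomorphic map from a neighbourhood of zero in $\cH_1$ to $\cH_0$. It vanishes at zero together with its first derivative.

\smallskip\noindent{\it Step 3: the linear problem in complex time.}
Let $\Sigma:=\{|\arg\tau|<\pi/4\}\cup\{0\}$. For $\nu>0$, let $\cE_\nu(\cH_i)$ be the Banach space of continuous maps $f\colon\Sigma\to\cH_i$ that are holomorphic in the interior and have finite norm
\[
\sup_{\tau\in\Sigma}\|e^{\nu\tau}f(\tau)\|+\sup_{|\theta|<\pi/4}\Big(\int_{\arg\tau=\theta}\|e^{\nu\tau}f'(\tau)\|^2\,|d\tau|\Big)^{1/2}.
\]
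We construct a bounded right inverse $\mathcal G\colon\cE_{20}(\cH_0)\to\cE_{20}(\cH_1)$ of $\partial_\tau+A$. For $f=\sum_jf_je_j$, put $\mathcal Gf:=\sum_jv_je_j$, where
\[
v_j(\tau):=\begin{cases}
-\int_\tau^\infty e^{\lambda_j(\zeta-\tau)}f_j(\zeta)\,d\zeta,&j=0,1,\\[3pt]
\lambda_j^{-1}e^{-\lambda_j\tau}f_j(0)+\int_0^\tau e^{\lambda_j(\zeta-\tau)}f_j(\zeta)\,d\zeta,&j\ge2.
\end{cases}
\]
The integrals are taken along the ray through $\tau$. By Cauchy's theorem, the first one does not depend on the direction in which infinity is approached. Each $v_j$ is holomorphic, tends to zero along rays, and solves $v_j'+\lambda_jv_j=f_j$.

Integration by parts shows that $v_j'$ is given by the same integral with $f_j'$ in place of $f_j$, and without the term containing $f_j(0)$. On each ray, Young's convolution inequality gives
\[
\|e^{20\tau}\lambda_jv_j'\|_{L^2}\le\frac{\sqrt2\,\lambda_j}{|\lambda_j-20|}\,\|e^{20\tau}f_j'\|_{L^2}.
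\]
By Step 2, these factors are bounded in $j$. Summing the squares bounds the integral part of the norm of $\mathcal Gf$. Integrating $(\mathcal Gf)'$ along rays and using the Cauchy--Schwarz inequality, we get the bound on the supremum and the continuity at zero. Finally, $\mathcal Gf$ is bounded and has holomorphic coordinates, so it is holomorphic.

\smallskip\noindent{\it Step 4: the fixed point.}
For small $z_1,z_2\in\cE_{10}(\cH_1)$, the chain rule gives
\[
\|\cQ(z_1)-\cQ(z_2)\|_{\cE_{20}(\cH_0)}\le C\big(\|z_1\|+\|z_2\|\big)\|z_1-z_2\|,
\]
where the norms on the right are those of $\cE_{10}(\cH_1)$. Also, $e^{-\lambda\tau}e_1\in\cE_{10}(\cH_1)$. Thus, for small real $\epsilon\ne0$, the map
\[
v\mapsto\mathcal G\cQ(\epsilon e^{-\lambda\tau}e_1+v)
\]
is a contraction of the closed ball of radius $|\epsilon|$ in $\cE_{20}(\cH_1)$. Its fixed point $v$ is real for real $\tau$, since the iteration started at zero preserves this property. The function $z:=\epsilon e^{-\lambda\tau}e_1+v$ solves \eqref{eq:z}. As $H^3$ embeds in $C^2$, the function $V=V_0+z$ is a classical solution of \eqref{eq:V}, and $V_{uu}<0$ for real $\tau$ and small $|\epsilon|$.

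We have $e_1'(0)=0$, and hence $e_1(0)\ne0$. Choose the sign of $\epsilon$ so that $c:=\epsilon e_1(0)>0$. Step 1 now gives the solution required in Lemma~\ref{lm:free}, with $g(t):=\sqrt t\,v(0,\frac12\log t)$. If $|t|>t_0:=e^\pi$ and $|\arg t|<\pi$, then $\frac12\log t$ lies in the interior of $\Sigma$. Therefore $g$ is holomorphic in this region, and $|g(t)|\le C|t|^{1/2-10}$. This completes the proof. \qed

\end{document}
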